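# Quantum active prediction in Ising models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahalanabis and Štefankovič showed that predicting the continuous Ising chain of length $L$ with error $\varepsilon$ takes $\Theta(L/\sqrt\varepsilon)$ adaptive queries. Yet $O(L\log(1/\varepsilon))$ bits describe the chain that accurately. We ask whether this gap survives when labels can be queried in superposition, and show that the quantum budget is $\Theta(L\log(1/\varepsilon)+(L^2/\varepsilon)^{1/4})$. On a long chain the error therefore falls exponentially in the number of queries per unit length, whereas non-adaptive strategies gain only a constant factor. We then determine, up to logarithmic factors, the quantum query complexity of recovering all labels of any ferromagnetic Ising model with no external field, on any graph.

## 1 Introduction

In active prediction we are given a graphical model, query some labels of a hidden sample, and predict the others. Mahalanabis and Štefankovič [22] studied this problem for the continuous limit of the Ising chain, a labeling of $[0,L]$ that changes sign about $L$ times. Error $\varepsilon$ requires $\Theta(L/\varepsilon)$ non-adaptive queries and $\Theta(L/\sqrt\varepsilon)$ adaptive ones.

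Both bounds far exceed the amount of information sought. Rounding the sign changes to multiples of $\varepsilon$ gives a description of expected length $O(L\log(1/\varepsilon))$. Most queries of the adaptive strategy only confirm that no short run of opposite labels hides between two equal ones. Is this cost unavoidable when labels are accessed by position?

We consider strategies that query positions in superposition. One might expect Grover search to improve the error from $(L/B)^2$ to $(L/B)^4$, where $B$ is the budget. The gain is much larger. For all $L\ge1$ and all $\varepsilon$ below an absolute constant, the optimal budgets have the following orders (Propositions 2–5).

| | non-adaptive | adaptive |
|---|---|---|
| classical [22] | $L/\varepsilon$ | $L/\sqrt\varepsilon$ |
| quantum | $L/\varepsilon$ | $L\log(1/\varepsilon)+(L^2/\varepsilon)^{1/4}$ |

Thus for $\varepsilon\ge L^{-2}$ the quantum budget has the order of the description length. The reason is a cancellation. A grid of spacing $h$ has $L/h$ cells, about $Lh$ of which hide a run. Quantum search finds these cells with $\sqrt{(L/h)\cdot Lh}=L$ queries, whatever $h$ is.

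We also identify the quantity that governs other graphs. For every ferromagnet, the cost of recovering all labels is determined up to logarithms by the square roots of the odds that one vertex of a set disagrees with all the others (Proposition 1). Reading the vertices in random order, with a quantum search for wrong guesses, is always nearly optimal.

### 1.1 Related work

The closest work is [22]. Classical observation selection on chains is also studied in [1, 16].

The quantum bounds we know for reading compressible strings concern the worst case. A string of length $n$ from a known set of size $M$ can be identified with $O(\sqrt{n\log M})$ queries [15]. A string of Lempel–Ziv size $z$ can be read with $\tilde O(\sqrt{nz})$ queries [12]. Both bounds are tight up to logarithms. On a grid of spacing $\sqrt\varepsilon$ they give a budget of about $L\varepsilon^{-1/4}$. Priors can give large gains in the search for a single item [23], but we know of no earlier bounds for samples of Ising models.

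Our general algorithm uses the known conversion of weighted decision trees into quantum algorithms [4, 15, 20]. Our lower bounds use the hybrid argument [5], the adversary method [2, 17], and the ordered-search weights of [14]. The Ising estimates use the standard duplication of spins and the two-replica clusters of [7]. Proposition 6 says that influences are smallest under equal boundary labels. Ding, Song and Sun [8] treat the opposite extreme, showing that influences are largest in zero field.

## 2 The model

Let $|V|=n\ge2$, and give each pair $e=ij$ a finite coupling $J_e\ge0$. An edge is *broken* in $\sigma\in\{\pm1\}^V$ if its endpoints disagree, and $\mathrm{cut}(\sigma)$ is the total coupling of the broken edges. The *ferromagnet* is the distribution
$$\mu(\sigma)=e^{-2\,\mathrm{cut}(\sigma)}/Z .$$
With $U=\mathbf E\,\mathrm{cut}(\sigma)$, its entropy is $H=2U+\ln Z\ge 2U$. We write $\sigma^C$ for $\sigma$ with the labels in $C$ reversed, $J(A,C)$ for the total coupling between disjoint sets, and $J(\partial C)=J(C,V\setminus C)$.

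A quantum strategy works in a space with basis $|j,w\rangle$, where $j\in V\cup\{0\}$. A query multiplies $|j,w\rangle$ by $\sigma_j$, with $\sigma_0=1$. Only queries are counted, and in lower bounds we defer all measurements to the end.

Let $\psi^t_\sigma$ be the state just before query $t$, let $\psi_\sigma$ be the final state, and let $P_C$ project onto $j\in C$. The *query mass* of $C$ is $q_\sigma(C)=\sum_t\|P_C\psi^t_\sigma\|^2$. Query $t$ changes the inner product of the runs on $\sigma$ and $\sigma^C$ by
$$-2\langle\psi^t_\sigma|P_C|\psi^t_{\sigma^C}\rangle. \tag{1}$$
For a strategy with $B$ queries, the hybrid argument [5] gives
$$\|\psi_\sigma-\psi_{\sigma^C}\|\le2\sqrt{B\,q_\sigma(C)}. \tag{2}$$
This norm bounds the total variation distance between the two outputs.

**Question 1** *How many quantum queries are needed to recover a sample of a given ferromagnet?*

We use the average-case complexity of [3]. A strategy must output $\sigma$ with probability at least $2/3$ for every $\sigma$, and may stop at a random time. Let $Q$ be the infimum of the expected number of queries when $\sigma\sim\mu$. For $v\in S\subseteq V$ define
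$$r_S(v)=\frac{\mu(\sigma_v=-1,\ \sigma_{S\setminus v}\equiv+1)}{\mu(\sigma_S\equiv+1)},\qquad R=\max_{S\subseteq V}\sum_{v\in S}\sqrt{r_S(v)} .$$
Griffiths' inequality gives $r_S(v)\le1$, and a singleton $S$ gives $R\ge1$.

**Proposition 1.** *There are absolute constants $c_1,c_2>0$ such that every ferromagnet satisfies*
$$c_1\Big(\sqrt n+\frac{H+R}{\log n}\Big)\le Q\le c_2\big(\sqrt n+(H+R)\log n\big)$$
*and $H\le c_2R\log^2n$. In particular, $Q$ equals $\sqrt n+R$ up to powers of $\log n$.*

We give the proof in Section 4.

*Remark 1.* Entropy alone does not determine $Q$. A path and a star whose edges break with probability $p$ have the same entropy. On the star, $S=V$ gives $R\ge(n-1)\sqrt p$. On the path, $r_S(v)$ is the product of the odds that $v$ disagrees with each of its neighbors in $S$, and the AM–GM inequality gives $R\le1+2np$. For $p=n^{-1/2}$ the path needs $\tilde\Theta(n^{1/2})$ queries and the star needs $\tilde\Omega(n^{3/4})$.

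## 3 The chain

In the continuous limit of [22], $\sigma(0)$ is uniform and $\sigma$ changes sign at the points (*jumps*) of a rate-one Poisson process on $[0,L]$. We assume $L\ge1$. A strategy may take any finite set of points as $V$. It makes at most $B$ queries and outputs a labeling of $[0,L]$. Its *error* is the expected mislabeled length divided by $L$.

**Question 2** *What quantum budget is needed for error $\varepsilon$?*

Let $m_I(\sigma)$ be the expected mislabeled length inside an interval $I$ on input $\sigma$. At each point of $I$, any output is wrong for exactly one of $\sigma$ and $\sigma^I$. Hence
$$m_I(\sigma)+m_I(\sigma^I)\ge|I|\,\big(1-\|\psi_\sigma-\psi_{\sigma^I}\|\big). \tag{3}$$
We also use the Mecke formula [18]: the expectation of a sum over jumps, or pairs of jumps, equals the integral of the expected summand after jumps are inserted at the integration points.

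A *non-adaptive* quantum strategy applies its queries simultaneously to $B$ registers. Up to a constant, it does no better than the uniform grid of [22].

**Proposition 2.** *A non-adaptive quantum strategy has error at least $s/5$, where $s=\min\{1/8,\ L/(16B)\}$.*

*Proof:* Let $q(I)$ be the expected number of registers holding a point of $I$. This measure does not depend on $\sigma$, has mass at most $B$, and satisfies $\|\psi_\sigma-\psi_{\sigma^I}\|\le2\sqrt{q(I)}$.

Count only mistakes within distance $s$ of a jump that has no other jump within distance $2s$. These neighborhoods are disjoint. In the Mecke formula, pair the mistakes to the right of a jump inserted at $u$ with those to the left of a jump inserted at $u+s$. The two labelings differ exactly on $I=[u,u+s)$. With probability at least $e^{-5s}$ there is no other jump in $[u-2s,u+3s]$. By (3) and Cauchy–Schwarz, the error $\varepsilon$ satisfies
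$$\varepsilon L\ge e^{-5s}s\int_0^{L-s}\big(1-2\sqrt{q(I)}\big)\,du\ge e^{-5s}s\big(L-s-2\sqrt{BsL}\big)\ge \frac{sL}5.\qquad\blacksquare$$

The adaptive strategy uses the following subroutine [13]. Given $N$ items and a bound $t\ge1$, it makes $O(\sqrt{Nt})$ queries and reports at most $t$ items, all of them marked. If at most $t$ items are marked, it reports all of them with certainty. It runs exact Grover search [6] assuming that $t,t-1,\dots,1$ marked items remain, and checks each answer. (If $t\ge N$ it reads every item.)

**Proposition 3.** *For $\varepsilon\le1/2$ there is a quantum strategy with error at most $\varepsilon$ and budget $O(L\log(1/\varepsilon)+(L^2/\varepsilon)^{1/4})$.*

*Proof:* Let $d$ be the least integer with $2\cdot4^{-d}\le\varepsilon$. Divide $[0,L]$ into $\lceil L\rceil$ equal cells of level $0$ and read their endpoints. Cells of level $j$ arise by bisection and have length $h_j\le2^{-j}$. For $1\le j\le d$ put
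$$t_j=\lceil6L2^{-j}\rceil+3(d-j+1).$$

Stage $j=1,\dots,2d$ assigns labels to the midpoints of the cells of level $j-1$.

- If the assigned labels of the endpoints differ, read the midpoint.
- Otherwise give the midpoint their common label.
- If $j\le d$, run the subroutine with bound $t_j$ on the midpoints of the second kind, marking those whose label is wrong. Correct the reported ones.

Finally, each cell of level $2d$ receives the label of its left endpoint.

A cell with differing labels has exactly one such child, and each report creates two more. So every level has $O(L+\sum t_j)=O(L+d^2)$ such cells, and the direct reads cost $O(Ld+d^3)$. The searches cost
$$O\Big(\sum_{j\le d}\sqrt{L2^jt_j}\Big)=O\Big(Ld+\sum_{j\le d}\sqrt{L2^j(d-j+1)}\Big)=O\big(Ld+\sqrt{L2^d}\big).$$
Since $d^3=O(2^{d/2})$, the budget is as claimed on every input.

Let $W_j$ be the number of cells of level $j$ that contain at least two jumps. It is binomial with mean at most $Lh_j/2$. Let $j^*$ be the first $j\le d$ with $W_{j-1}>t_j$, or $d+1$ if there is none. All stages before $j^*$ assign correct labels.

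Inside a cell of level $j^*-1$ with at most one jump, all later labels are also correct, because the subroutine makes no false reports. The mislabeled length is therefore at most $4^{-d}$ per jump, plus $h_{j^*-1}W_{j^*-1}$.

For a binomial $W$ and an integer $t\ge6\,\mathbf EW$, size-biasing and the Chernoff bound give $\mathbf E[W\mathbf 1_{W>t}]\le2^{-t}\,\mathbf EW$. So the error is at most
$$4^{-d}+\tfrac12\,4^{-d}+\sum_{j=1}^d2\cdot4^{-j}\,8^{-(d-j+1)}\le2\cdot4^{-d}.\qquad\blacksquare$$

Both terms of the budget are necessary. The second comes from short runs.

**Proposition 4.** *Every quantum strategy has error at least $s_0^2/8$, where $s_0=\min\{1/8,\ L/(64B^2)\}$.*

*Proof:* We may assume that the error $\varepsilon$ is at most $1/4$. Count the mistakes between consecutive jumps at distance at most $s_0$. With $I=[u,u+s)$, the Mecke formula gives
$$\varepsilon L\ge\int_0^{s_0}\!\int_0^{L-s}\mathbf E\big[\mathbf 1\{\sigma\text{ has no jump in }I\}\,m_I(\sigma^I)\big]\,du\,ds .$$
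We have $\int q_\sigma(I)\,du\le Bs$ and $\int\mathbf E\,m_I(\sigma)\,du\le s\varepsilon L$. By (2), (3) and Cauchy–Schwarz, the inner integral is at least
$$s\big((L-s)(1-s)-2B\sqrt{sL}-\varepsilon L\big)\ge sL/4 .$$
Integrating over $s$ finishes the proof. $\blacksquare$

The first term comes from locating the jumps. We add up the progress measure of [14] over many cells.

**Proposition 5.** *There is an absolute $\varepsilon_0>0$ such that error at most $\varepsilon\le\varepsilon_0$ requires $B=\Omega(L\log(1/\varepsilon))$.*

*Proof:* Let $N=\lfloor\varepsilon^{-1/2}\rfloor$ and $\lambda=\sum_{r\le N}1/r$. Call a cell $[i,i+1]\subseteq[0,L]$, with $i$ an integer, *good* if it contains exactly one jump. The number $k$ of good cells has mean $\lfloor L\rfloor/e\ge L/6$.

Write the jump of a good cell as $i+(a_i+\theta_i)/N$, with $a_i\in\{0,\dots,N-1\}$ and $\theta_i\in[0,1)$. Condition on everything except the $a_i$, which remain independent and uniform.

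Decode $a_i$ by choosing the candidate labeling of the cell closest to the output. This succeeds if the mislabeled length in the cell is less than $1/(2N)$. The conditional failure probabilities $\delta_i$ therefore satisfy $\mathbf E\sum_i\delta_i\le2N\varepsilon L$.

Let $\psi_{i,a}$ be the current state when $a_i=a$, and put
$$\Phi=\sum_{i\text{ good}}\ \mathbf E_{(a_j)_{j\ne i}}\ \frac1N\sum_{a\ne a'}\frac{\langle\psi_{i,a}|\psi_{i,a'}\rangle}{|a-a'|}.$$
Initially $\Phi=2k(\lambda-1)$. Let $P_{i,b}$ project onto the positions between candidates $b$ and $b+1$ in cell $i$. By (1), a query changes $\Phi$ by at most the sum over $i,b$ of the expectation of
$$\frac4N\sum_{a\le b<a'}\frac{\|P_{i,b}\psi_{i,a}\|\,\|P_{i,b}\psi_{i,a'}\|}{a'-a}\le\frac{2\pi}N\sum_a\|P_{i,b}\psi_{i,a}\|^2 .$$
Here we used that the Hilbert matrix $(1/(r+r'+1))_{r,r'\ge0}$ has norm $\pi$. The projections are mutually orthogonal, so the total change is at most $2\pi$.

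At the end, $|\langle\psi_{i,a}|\psi_{i,a'}\rangle|$ is at most the sum of the square roots of the decoding failure probabilities on the two inputs. Hence $\Phi\le4\lambda\sum_i\sqrt{\delta_i}$. Averaging over the conditioning and applying Cauchy–Schwarz gives
$$2\pi B\ge\big(2\lambda-2-16\lambda\varepsilon^{1/4}\big)\,\mathbf Ek=\Omega(L\log(1/\varepsilon)).\qquad\blacksquare$$

## 4 Proof of Proposition 1

We use three classical facts about nonnegative couplings [11].

- With nonnegative fields, the expectation of a product of spins is nonnegative and increases with the couplings and fields (Griffiths).
- Replacing nonnegative fields $h$ by fields $h'$ with $|h'|\le h$ cannot increase the absolute value of that expectation (Ginibre).
- Increasing functions are positively correlated under any log-supermodular distribution. This includes a ferromagnet with some spins fixed (FKG).

Fix labels $s$ on $T\subseteq V$. Draw $\sigma,\sigma'$ independently from $\mu(\cdot\mid\sigma_T=s)$, let $D=\{j:\sigma_j\ne\sigma'_j\}$, and write $\mathbf P_s$ for their law. In the product of the two weights, an edge between $D$ and its complement contributes a constant, and every other coupling is doubled. Thus
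$$\mathbf P_s(D)\propto Y(D)\,Y_s(V\setminus D),\qquad Y(A)=\sum_{\sigma_A}\exp\Big(2\sum_{ij\subseteq A}J_{ij}\sigma_i\sigma_j\Big),$$
where $Y_s$ is the same sum with $\sigma_T=s$ fixed. Given $D$, the spins $\sigma_D$ form the ferromagnet on $D$ with couplings $2J$.

**Proposition 6.** *For $v\in K\subseteq V\setminus T$ and $j\in V$, the quantity $\mathbf E_s[\sigma_v\sigma_j\mathbf 1_{j\in D}\mid K\subseteq D]$ is nonnegative and is minimized by $s\equiv+1$.*

*Proof:* For $u\notin A$, the ratio $Y(A\cup u)/Y(A)$ is the expectation of $2\cosh(2\sum_{i\in A}J_{ui}\sigma_i)$ in the model on $A$. The same holds for $Y_s$. This function is a nonnegative combination of products of spins, and its coefficients increase with $A$.

By Griffiths, the ratios for $Y$ and $Y_+$ increase with $A$, so $\mathbf P_+(D)$ is log-supermodular. By Ginibre, the ratio for $Y_s$ is at most the ratio for $Y_+$, so $\mathbf P_s(D)/\mathbf P_+(D)$ increases with $D$. Both properties survive conditioning on $K\subseteq D$. By FKG, $D$ is then stochastically smallest for $s\equiv+1$.

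Finally, Griffiths shows that $\mathbf E[\sigma_v\sigma_j\mathbf 1_{j\in D}\mid D]$ is nonnegative and increasing in $D\ni v$. $\blacksquare$

Fix $S\subseteq V$. For $A\subseteq S$ let $E_A$ be the event that $\sigma$ is $-1$ on $A$ and $+1$ on $S\setminus A$. For $v\in S$ and $j\in V$ define
$$g(A)=\ln\frac{\mu(E_\emptyset)}{\mu(E_A)},\qquad \beta_v(A)=g(A)+g(\{v\})-g(A\triangle\{v\}),$$
$$I(v,j)=\mu(\sigma_j=-1\mid E_{\{v\}})-\mu(\sigma_j=-1\mid E_\emptyset).$$
Note that $g(A)=g(S\setminus A)$ and $e^{-g(\{v\})}=r_S(v)$.

The first inequality below says that no spin can serve as an alarm for many vertices of $S$. The second limits how much one set of disagreements can encourage further ones.

**Proposition 7.** *(a) $\sum_{v\in S}I(v,j)\le1$ for every $j$. (b) $\beta_v(A)\ge0$ and $\sum_{v\in S}\beta_v(A)\le4g(A)$.*

*Proof:* (a) This is clear for $j\in S$. Otherwise take $T=S\setminus v$ and $K=\{v\}$. The quantity in Proposition 6 is then the increase in the probability of $\sigma_j=-1$ when $v$ changes from $+1$ to $-1$, with $T$ fixed to $s$. Change the vertices of $S$ from $+1$ to $-1$ one at a time. The step at $v$ increases that probability by at least $I(v,j)$, and the total increase is at most $1$.

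(b) We may assume $\emptyset\ne A\ne S$. Contract $A$ to one vertex $u$, adding parallel couplings. For $v\in S\setminus A$ take $T=S\setminus(A\cup v)$, $K=\{u,v\}$ and $j=u$. The quantity in Proposition 6 equals $(\rho-1)/(\rho+1)$, where $\rho=p_{++}p_{--}/(p_{+-}p_{-+})$ and $p$ is the conditional law of $(\sigma_u,\sigma_v)$. So $\rho\ge1$, and $\rho$ is smallest when $s\equiv+1$, where $\ln\rho=\beta_v(A)$.

List $S\setminus A$ as $v_1,\dots,v_m$ and let $F_i=\{v_1,\dots,v_i\}$. Taking $v=v_i$, and $s=-1$ exactly on $F_{i-1}$, gives
$$0\le\beta_{v_i}(A)\le g(A\cup F_{i-1})-g(A\cup F_i)+g(F_i)-g(F_{i-1}).$$
The right side telescopes to $g(A)+g(S\setminus A)=2g(A)$. Exchanging $A$ and $S\setminus A$ handles $v\in A$. $\blacksquare$

Next we describe the algorithm.

**Proposition 8.** *For every ordering $1,\dots,n$ of $V$,*
$$Q=O\Big(\sqrt n+\sum_t\mathbf E\sqrt{\mathrm{Var}(\sigma_t\mid\sigma_{<t})}\Big).$$
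*For a uniformly random ordering, the sum has mean at most $4(H+R)(1+\ln n)$.*

*Proof:* We use the following case of the theorem of [19]. Suppose that $X\subseteq\{\pm1\}^n$ and vectors $u_{x,t}$ satisfy
$$\sum_{t:\,x_t\ne y_t}\langle u_{x,t},u_{y,t}\rangle=1\quad(x\ne y\in X),\qquad \sum_t\|u_{x,t}\|^2\le M\quad(x\in X).$$
Then $O(M)$ queries identify any $x\in X$ with probability at least $9/10$.

Put $c_t(x)=\sqrt{\mu(-x_t\mid x_{<t})/\mu(x_t\mid x_{<t})}$ and $u_{x,t}=\sqrt{c_t(x)}\,|x_{<t}\rangle$. For $x\ne y$ only the first differing position contributes to the sum, and it contributes $1$. The total $c(x)=\sum_tc_t(x)$ has mean $\sum_t\mathbf E\sqrt{\mathrm{Var}(\sigma_t\mid\sigma_{<t})}$.

In round $i=1,2,\dots$, run the resulting algorithm for $X=\{x:c(x)\le2^i\sqrt n\}$. Use $O(i\sqrt n)$ Grover queries to look for a mistake in its output, missing with probability at most $5^{-i}$ if there is one. Stop if none is found. The answer is wrong with probability at most $1/4$. Once $2^i\sqrt n\ge c(x)$, each round stops with probability at least $9/10$. So the expected cost on $x$ is $O(\sqrt n+c(x))$.

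For the second claim, fix $S$. On $E_A$, the odds of the opposite label at $v$ given $\sigma_{S\setminus v}$ are $r_S(v)e^{\beta_v(A)}$. Therefore
$$\sqrt{\mathrm{Var}(\sigma_v\mid\sigma_{S\setminus v})}\le\min\Big\{1,\ 2\sqrt{r_S(v)e^{\beta_v(A)}}\Big\}\le4\sqrt{r_S(v)}+\beta_v(A).$$
The mean of $g(A)$ is at most the entropy of $\sigma_S$, hence at most $H$. By Proposition 7(b), the sum of the left side over $v\in S$ has mean at most $4(R+H)$. Given the set $S$ of the first $t$ vertices of a random ordering, the $t$-th vertex is uniform in $S$. So the $t$-th term has mean at most $4(R+H)/t$. $\blacksquare$

For the lower bound we must show that querying spins outside $S$ does not make the rare disagreements inside $S$ much easier to find.

**Proposition 9.** $R\le165\,Q+8H$.

*Proof:* Fix $S$ and a strategy of expected cost $\bar Q$. Let it query the index $0$ after stopping, and truncate it so late that it succeeds with probability at least $0.6$ on every input. Then $\mathbf E\,q_\sigma(V)\le\bar Q$. The final states of distinct inputs have inner product at most $2\sqrt{0.24}<0.98$ in absolute value. By (1) and Cauchy–Schwarz,
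$$\sqrt{q_x(C)\,q_{x^C}(C)}\ge1/100\qquad\text{for all }x\text{ and all }C\neq\emptyset. \tag{4}$$
We will choose random sets $C$ for which both factors can be bounded on average.

*An identity.* To *percolate* a set of edges means to open each of them independently with probability $1-e^{-4J_e}$. Let $\kappa(C)$ be the probability that percolating the edges inside $C$ connects $C$, and put $a(C)=\kappa(C)e^{-2J(\partial C)}$.

Suppose $y$ is constant on $C$, and let $N$ be the set of vertices outside $C$ with that same label. Then
$$\mu(y)\,\kappa(C)\,e^{-4J(C,N)}=\mu(y^C)\,a(C). \tag{5}$$
Here $\kappa(C)e^{-4J(C,N)}$ is the probability that $C$ is a cluster when the unbroken edges of $y$ are percolated. Clusters are disjoint, so multiplying (5) by $q_y(C)$ and summing gives
$$\sum_Ca(C)\ \mathbf E_{x\sim\mu}\big[\mathbf 1\{x\text{ is constant on }C\}\,q_{x^C}(C)\big]\le\bar Q. \tag{6}$$

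*The random sets.* For $v\in S$ draw $z\sim\mu(\cdot\mid E_{\{v\}})$, $z'\sim\mu(\cdot\mid E_\emptyset)$ and $x\sim\mu$ independently. Percolate the edges inside $M=\{j:z_j=-1,\ z'_j=+1\}$, and let $C_v$ be the cluster of $v$. Then $C_v\cap S=\{v\}$.

Given the disagreement set $D$ of $z$ and $z'$, the set $C_v$ is the Edwards–Sokal cluster [9] of $v$ in the ferromagnet on $D$ with couplings $2J$. In that coupling, connection probabilities equal spin correlations. Hence
$$\mathbf P(j\in C_v)=\mathbf E[z_vz_j\mathbf 1_{j\in D}]=I(v,j).$$
Since $x$ is independent of $C_v$, Proposition 7(a) gives
$$\sum_{v\in S}\mathbf E\,q_x(C_v)\le\bar Q. \tag{7}$$

*Two likely events.* Let $\mathcal A_v$ be the event $J(C_v,\{j:z'_j=-1\})\le1/4$. The probability $\mathbf P(i\in C_v\mid z')$ increases with $z'$ and vanishes unless $z'_i=+1$. Two applications of FKG give
$$\mathbf P(i\in C_v,\ z'_j=-1)\le I(v,i)\,\mu(\sigma_j=-1\mid\sigma_{S\cup i}\equiv+1)\le I(v,i)\,\mu(\sigma_i\ne\sigma_j).$$
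Multiply by $J_{ij}$ and sum over $v$ and ordered pairs $(i,j)$. Proposition 7(a) and Markov's inequality yield $\sum_v\mathbf P(\mathcal A_v^c)\le8U$.

Let $\mathcal B_v$ be the event that $x$ is constant on $C_v$. If it fails, some open edge $ij$ is broken in $x$, while $i$ is joined to $v$ by open edges unbroken in $x$. Given $x,z,z'$, these two events involve different edges, and $ij$ is open with probability at most $4J_{ij}$. Thus
$$\sum_v\mathbf P(\mathcal B_v^c)\le\sum_v\sum_{(i,j)}4J_{ij}\,\mu(\sigma_i\ne\sigma_j)\,I(v,i)\le8U .$$

*Comparison with $a$.* For $v\in C\subseteq M$,
$$\mathbf P(C_v=C\mid z,z')=\kappa(C)e^{-4J(C,M\setminus C)}.$$
Apply (5) with $y=z$. Every vertex of $N\setminus M$ has $z'=-1$, so on $\mathcal A_v$ we have $J(C,N)\le J(C,M\setminus C)+1/4$. Therefore
$$\mu(z)\,\mathbf P(C_v=C,\ \mathcal A_v\mid z,z')\le e\,a(C)\,\mu(z^C).$$
The map $z\mapsto z^C$ is injective with values in $E_\emptyset$. Sum over $z$, divide by $\mu(E_\emptyset)$, and average over $z'$. This gives
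$$r_S(v)\,\mathbf P(C_v=C,\ \mathcal A_v)\le e\,a(C).$$
Each $C$ arises from at most one $v$, so (6) implies
$$\sum_{v\in S}r_S(v)\,\mathbf E\big[\mathbf 1_{\mathcal A_v\cap\mathcal B_v}\,q_{x^{C_v}}(C_v)\big]\le e\,\bar Q. \tag{8}$$

Finally, combine (7) and (8) by Cauchy–Schwarz. Using (4) and $r_S(v)\le1$, we get
$$100\sqrt e\,\bar Q\ge\sum_{v\in S}\sqrt{r_S(v)}\ \mathbf P(\mathcal A_v\cap\mathcal B_v)\ge\sum_{v\in S}\sqrt{r_S(v)}-16U .$$
Since $2U\le H$, the claim follows. $\blacksquare$

The last estimate applies the contraction argument of Lomonosov and Polesskii [21] along a chain of partitions.

**Proposition 10.** $H=O(R\log^2n)$.

*Proof:* Let $\mathcal P$ be a partition of $V$ with total coupling $J(\mathcal P)$ between its parts. Form $S$ by choosing one vertex $v$ from each part $C$. Reversing $C$ shows that $r_S(v)\ge e^{-2J(\partial C)}$. By Jensen's inequality,
$$|\mathcal P|\,e^{-2J(\mathcal P)/|\mathcal P|}\le R. \tag{9}$$

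Let $\mathcal P_0=\{V\}$, and let $\mathcal P_i$ maximize $i|\mathcal P|-2J(\mathcal P)$ over the refinements of $\mathcal P_{i-1}$. Eventually all parts are singletons. By induction $2J(\mathcal P_i)\le i|\mathcal P_i|$, so (9) gives $|\mathcal P_i|\le Re^i$. Put $n_i=|\mathcal P_{i+1}|-|\mathcal P_i|$.

Open each edge at an independent exponential time of rate $2J_e$, and let $k_\theta$ be the number of clusters at time $\theta$. A labeling is constant on the clusters with probability $e^{-2\theta\,\mathrm{cut}(\sigma)}$, so
$$Z(\theta):=\sum_\sigma e^{-2\theta\,\mathrm{cut}(\sigma)}=\mathbf E\,2^{k_\theta}.$$

Form $G_i$ by contracting the parts of $\mathcal P_{i+1}$ and deleting the edges between parts of $\mathcal P_i$. Let $X_i$ be its number of clusters minus $|\mathcal P_i|$. The graphs $G_i$ have disjoint edge sets, so the $X_i$ are independent. A union of forests, one from each $G_i$, is a forest, so $k_\theta\le1+\sum_iX_i$.

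The clusters of $G_i$ refine $\mathcal P_i$. By the maximality of $\mathcal P_i$, they merge at total rate at least $iX_i$. Hence $X_i$ is dominated by a binomial variable with parameters $n_i$ and $e^{-i\theta}$, and
$$\ln Z(\theta)\le\ln2+\sum_in_ie^{-i\theta}.$$

Take $\ell=1+\ln n$ and $\theta=1-1/\ell$. Each term with $i\le\ell$ is at most $e^2R$, and the other terms sum to at most $1$. So $\ln Z(\theta)=O(R\ell)$. Jensen's inequality gives $Z(\theta)\ge Ze^{2U/\ell}$, and therefore $H=2U+\ln Z\le\ell\ln Z(\theta)$. $\blacksquare$

*Proof of Proposition 1:* Proposition 8 gives the upper bound on $Q$, and Proposition 10 gives the bound on $H$. By Proposition 9, it remains to show that $Q=\Omega(\sqrt n)$ and $Q=\Omega(H/\log n)$.

Let $T(x)$ be the expected cost of a strategy on $x$, and cut the strategy off after $100T(x)$ queries. It then outputs $x$ with probability at least $0.65$ on input $x$, and at most $1/3$ on each input $x^{\{j\}}$. Some $j$ has query mass at most $T(x)/n$, so (2) gives $T(x)=\Omega(\sqrt n)$.

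For the entropy bound we use the counting argument of [10]. After $100t$ queries the state is a polynomial of degree at most $100t$ in the input. So the possible states span at most $(n+1)^{100t}$ dimensions, and at most $2(n+1)^{100t}$ inputs can each be identified with probability $0.65$. This bounds the number of inputs with $T(x)\le t$. Hence
$$\sum_x(n+1)^{-200\lceil T(x)\rceil}\le1,$$
and Gibbs' inequality gives $H\le200\,(\mathbf E\,T+1)\ln(n+1)$. $\blacksquare$

## 5 Conclusion

We determined the quantum budget for predicting the continuous Ising chain up to constant factors. Superposition helps by more than a constant only together with adaptivity (Proposition 2). The two together make the error on a long chain decay exponentially in $B/L$ (Propositions 3–5). For exact recovery, the parameter $R$ determines the complexity of every ferromagnet up to logarithms (Proposition 1).

Three questions remain open. Our general result does not give the whole tradeoff between budget and error. The general algorithm uses conditional probabilities that we do not know how to compute efficiently. Finally, the proof of Proposition 10 shows that $R\ge\max_{\mathcal P}\sum_{C\in\mathcal P}e^{-J(\partial C)}$. A converse up to logarithms would express $Q$ through the cuts of the graph alone.

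## References

1. A. E. Allahverdyan and A. Galstyan. Active inference for binary symmetric HMMs. arXiv:1411.0630, 2014.
2. A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.*, 2002.
3. A. Ambainis and R. de Wolf. Average-case quantum query complexity. *J. Phys. A*, 2001.
4. S. Beigi and L. Taghavi. Quantum speedup based on classical decision trees. *Quantum*, 2020.
5. C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.
6. G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.*, 2002.
7. L. Chayes, J. Machta, and O. Redner. Graphical representations for Ising systems in external fields. *J. Stat. Phys.*, 1998.
8. J. Ding, J. Song, and R. Sun. A new correlation inequality for Ising models with external fields. *Probab. Theory Relat. Fields*, 2023.
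9. R. Edwards and A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D*, 1988.
10. E. Farhi, J. Goldstone, S. Gutmann, and M. Sipser. Bound on the number of functions that can be distinguished with $k$ quantum queries. *Phys. Rev. A*, 1999.
11. S. Friedli and Y. Velenik. *Statistical Mechanics of Lattice Systems*, Chapter 3. Cambridge University Press, 2017.
12. D. Gibney, C. Jin, T. Kociumaka, and S. Thankachan. Near-optimal quantum algorithms for bounded edit distance and Lempel–Ziv factorization. In *SODA*, 2024.
13. M. de Graaf and R. de Wolf. On quantum versions of the Yao principle. In *STACS*, 2002.
14. P. Høyer, J. Neerbek, and Y. Shi. Quantum complexities of ordered searching, sorting, and element distinctness. *Algorithmica*, 2002.
15. R. Kothari. An optimal quantum algorithm for the oracle identification problem. In *STACS*, 2014.
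16. A. Krause and C. Guestrin. Optimal value of information in graphical models. *J. Artif. Intell. Res.*, 35:557–591, 2009.
17. S. Laplante and F. Magniez. Lower bounds for randomized and quantum query complexity using Kolmogorov arguments. *SIAM J. Comput.*, 2008.
18. G. Last and M. Penrose. *Lectures on the Poisson Process*, Chapter 4. Cambridge University Press, 2017.
19. T. Lee, R. Mittal, B. Reichardt, R. Špalek, and M. Szegedy. Quantum query complexity of state conversion. In *FOCS*, 2011.
20. C. Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing*, 2016.
21. M. Lomonosov and V. Polesskii. Lower bound of network reliability. *Problems of Information Transmission*, 1972.
22. S. Mahalanabis and D. Štefankovič. Active prediction in graphical models. Manuscript, University of Rochester.
23. A. Montanaro. Quantum search with advice. In *TQC*, 2010.
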